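# Adequacy and definability for weakly stratified logical equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak stratification allows logical relations to be written in a logic of definitions. Guermond's main example, the predicate $\mathit{logeq}$, is meant to encode logical equivalence in the simply typed λ-calculus with zero and successor. Its quantifiers, however, range over all ground terms, which may be ill-typed, may diverge, and may contain nominal constants. We determine what $\mathit{logeq}$ defines when multi-step reduction has its intended meaning. On well-typed terms it is the intended relation. Moreover, every self-related term is related to a simply typed term, and self-relatedness amounts to termination on finitely many inputs computable from the type.

We then consider the call-by-name λ-calculus over any structure with finitely many total operations and tests. We assume that there is a constant and a unary operation, and that every element has a name. Adequacy always holds. Definability by typed terms holds exactly when the tests respect a congruence of finite index. Otherwise it fails at order two, and self-relatedness is not arithmetical.

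## 1 Introduction

In a logic of definitions, predicates are given by recursive clauses, and consistency is secured by restricting negative recursion. Tiu [Tiu12] allowed a predicate to occur negatively in its own definition if the occurrence has a smaller level in every ground instance. Guermond and Nadathur [GN25] combined this condition with induction, and Guermond [Gue26] added generic quantification. The purpose is to admit definitions such as the following, from [Gue26, §3.2]:

$$
\begin{aligned}
\mathit{logeq}\ \mathit{nt}\ S\ T &\triangleq \exists n.\ \mathit{steps}\ S\ n\wedge \mathit{steps}\ T\ n\wedge \mathit{nat}\ n\\
\mathit{logeq}\ (\mathit{arr}\ A\ B)\ S\ T &\triangleq \forall u_1,u_2.\ \mathit{logeq}\ A\ u_1\ u_2\supset \mathit{logeq}\ B\ (\mathit{app}\ S\ u_1)\ (\mathit{app}\ T\ u_2).
\end{aligned}
$$

Terms are built from $z$, $s$, $\mathit{app}$ and $\mathit{lam}$. The predicate $\mathit{nat}$ holds of numerals, and $\mathit{steps}$ is the reflexive-transitive closure of β-reduction outside abstractions.

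The consistency theorems make this definition legitimate, but they do not identify the relation it defines. In typed logical equivalence [Har16], $u_1$ and $u_2$ range over closed terms of type $A$. Here they range over the whole untyped λ-calculus, with nominal constants added. Since the recursion is negative, an extra element at one type can remove pairs at the next type and add pairs at the type after that. So is the encoding adequate? And does it contain any functional that the simply typed calculus lacks?

We show that it is adequate, and that it contains no new functional. To explain why, we allow the object language arbitrary first-order operations and tests. Adequacy holds in this generality (Theorem 1). Our main result is that definability obeys a Myhill–Nerode criterion (Theorem 2):

- If the tests are finite-state, every self-related term is related to a typed term, and self-relatedness at each type reduces to finitely many termination conditions.
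- Otherwise, there is a new functional of order two, and every arithmetical set reduces to self-relatedness at some type.

The proofs wrap an untyped term in dynamic checks and approximate the wrapped term by typed terms. This method comes from higher-order contracts [FF02] and approximate back-translation [DPP16]. The language of $\mathit{logeq}$ has no dynamic checks, but its successor can stand in for one: it changes the result of a computation and has the same effect on termination.

Section 2 defines the calculus, and Section 3 gives examples. Section 4 introduces checks. Section 5 proves adequacy, and Section 6 proves the criterion for definability. Section 7 applies both to $\mathit{logeq}$, and Section 8 discusses related work. Two routine lemmas are proved in the appendix.

## 2 The calculus and its logical equivalence

### 2.1 Syntax

A *structure* $\mathbb A$ is a set with finitely many total operations and finitely many relations of positive arity, called *tests*. Equality is a test only if it is listed as one. Throughout, we assume that:

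- the operations include a constant $z$ and a unary operation $s$;
- every element has a *name*, that is, a closed term built from operations that denotes it.

No computability assumption is made. We call $\mathbb A$ *finite-state* if it has a congruence with finitely many classes such that every test depends only on the classes of its arguments. The structure underlying $\mathit{logeq}$ is $\mathbb N_s=(\mathbb N,0,\mathrm{succ})$. It has no tests, so it is finite-state.

With $c$ ranging over operations and $Q$ over tests, terms and types are

$$
t::=x\mid \lambda x.t\mid t\,t\mid c(\vec t)\mid \mathsf{if}_Q(\vec t;\,t,t),\qquad A::=\mathit{nt}\mid A\to A.
$$

A *typed term* is a simply typed term in which operations and conditionals have type $\mathit{nt}$ and take arguments of type $\mathit{nt}$. We write $\vec A\to\mathit{nt}$ for $A_1\to\dots\to A_n\to\mathit{nt}$, and $M[\vec u]$ for $M[\vec u/\vec x]$ when $\vec x$ is clear.

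### 2.2 Evaluation

For a closed term $t$, an element $a\in\mathbb A$ and an index $k\in\mathbb N\cup\{\infty\}$, the judgment $t\Downarrow_k a$ is defined inductively:

$$
\frac{t[u/x]\,\vec w\Downarrow_k a}{(\lambda x.t)\,u\,\vec w\Downarrow_k a}
\qquad
\frac{\vec t\Downarrow_k\vec a}{c(\vec t)\Downarrow_{k+1}c^{\mathbb A}(\vec a)}
\qquad
\frac{\vec t\Downarrow_k\vec a\qquad u_i\,\vec w\Downarrow_k b}{\mathsf{if}_Q(\vec t;u_1,u_2)\,\vec w\Downarrow_{k+1}b}
$$

In the last rule, $i=1$ if $Q(\vec a)$ holds and $i=2$ otherwise. We take $\infty+1=\infty$ and write $\Downarrow$ for $\Downarrow_\infty$. This is ordinary call-by-name evaluation, and it is deterministic. We have $t\Downarrow a$ exactly when $t\Downarrow_k a$ for all sufficiently large finite $k$. In that case $t$ *converges*, with *value* $a$. Let $\Omega=(\lambda x.xx)(\lambda x.xx)$.

### 2.3 Logical equivalence

**Definition 1 (logical equivalence and totality).** For closed terms, typed or not:

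1. $t\sim_{\mathit{nt}}u$ if $t$ and $u$ converge to the same value.
2. $t\sim_{A\to B}u$ if $v\sim_A w$ implies $t\,v\sim_B u\,w$ for all closed $v,w$.
3. $t$ is *total at* $\mathit{nt}$ if it converges. It is *total at* $A\to B$ if $t\,v$ is total at $B$ whenever $v$ is total at $A$.

*Typed logical equivalence* $\approx_A$ is defined by clauses 1 and 2 with all terms restricted to closed typed terms of the appropriate types.

The usual induction on types shows that $\sim_A$ is symmetric and transitive.

**Lemma 1 (Fundamental lemma).** Let $M$ be a typed term of type $B$ with free variables $\vec x:\vec A$. If $\vec u$ are total at $\vec A$, then $M[\vec u]$ is total at $B$. If $\vec u\sim_{\vec A}\vec v$, then $M[\vec u]\sim_B M[\vec v]$.

*Proof.* By induction on $M$. For abstractions, use that both notions are invariant under a β-step at the head. ∎

## 3 Examples

### 3.1 A total term that is not convertible to a typed term

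Over $\mathbb N_s$, let
$$t=\lambda f.\ f\,(f\,z\,\Omega)\,(f\,\Omega\,z).$$
Suppose $f$ is total at $\mathit{nt}\to\mathit{nt}\to\mathit{nt}$. The evaluation of $f\,z\,z$ passes through some number $k$ of successors and ends at one occurrence of $z$. That occurrence comes from $f$, from the first argument, or from the second. Accordingly, $f\,p\,q$ evaluates like $s^k(z)$, $s^k(p)$ or $s^k(q)$ for all closed $p,q$. In each case $t\,f$ converges.

Thus $t$ is total, although it has no βη-normal form. Definability can therefore hold only up to $\sim$.

### 3.2 Arithmetic

The natural numbers with $0$, successor, addition, multiplication and a zero test form a finite-state structure, with classes $\{0\}$ and $\{1,2,\dots\}$. By Theorem 2, untyped programs over it compute no total functional beyond the simply typed ones. Adding the predecessor, or an equality test, puts the structure on the other side of the criterion.

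### 3.3 First-order types do not detect the criterion

Take $\mathbb N\cup\{\infty\}$ with constants $0$ and $\infty$, successor, predecessor and a zero test. Both unary operations fix $\infty$. Repeated predecessors and the zero test separate any two elements, so this structure is not finite-state.

Nevertheless, every total term of type $\mathit{nt}\to\dots\to\mathit{nt}$ is related to a typed term. Give the structure its usual compact topology. The operations are continuous and the test is locally constant. Hence the procedure that Lemma 9 below assigns to such a term has locally constant, and so bounded, running time. That lemma then gives the typed term.

## 4 The checked calculus

We add a unary operation $r$ denoting the identity. It acts as a check, because $r(t)$ cannot converge when applied to an argument. Totality, $\sim$ and "typed term" continue to refer to terms without $r$.

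A *partial term* is a simply typed term that may also contain $r$, and may contain $\Omega$ at type $\mathit{nt}$. Its *completion* $P^+$ is the typed term obtained by deleting $r$ and replacing $\Omega$ by $z$.

### 4.1 Comparing terms

For $m\in\mathbb N$, write $t\le_m u$ if
$$t\sigma\,\vec w\Downarrow_k a\quad\text{implies}\quad u\sigma\,\vec w\Downarrow_k a$$
for all closing substitutions $\sigma$, all closed $\vec w$, all $a$ and all $k\le m$. Write $t\le u$ for the same condition with $k=\infty$.

**Lemma 2 (Congruence lemma).** The preorders $\le$ and $\le_m$ are preserved by every term former.

The proof is in Appendix A.1. It follows that β-convertible closed terms have the same evaluations, with the same indices. The rules also give
$$\Omega\le t,\qquad r(t)\le t,\qquad \lambda x.t\,x\le t\quad(x\text{ not free in }t).$$
In particular, $P\le P^+$ for every partial term $P$.

### 4.2 Wrappers

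For $A=\vec A\to\mathit{nt}$ and fresh $\vec y$, define
$$\langle t\rangle_A=\lambda\vec y.\ r\big(t\,\langle y_1\rangle_{A_1}\cdots\langle y_n\rangle_{A_n}\big).$$
We omit the type when it is clear, and write $\langle\vec u\rangle$ for the tuple of wrapped terms.

Checks can be imitated in the original calculus. If $\mathbb A$ has a test, fix one, say $Q$, and put $\rho(t)=\mathsf{if}_Q(t,\dots,t;\,t,t)$. If it has none, put $\rho(t)=s(t)$. Let $t^\rho$ be the result of replacing $r$ by $\rho$ throughout $t$.

**Lemma 3 (Check lemma).**

1. $\langle t\rangle_A\le t$.
2. If $t$ is closed and $t^\rho$ converges, then $t$ converges.
3. If $N$ is a partial term of type $\mathit{nt}$ without $\Omega$, and $\vec u$ are total at the types of its free variables, then $N[\vec u]$ converges.

*Proof.* (1) By induction on $A$, we have $\langle t\rangle\le\lambda\vec y.t\,\vec y\le t$.

(2) If there are no tests, no rule has a side condition on values. An evaluation of $t^\rho$ then gives an evaluation of $t$ with the same shape, possibly with another value.

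Suppose there is a test. By induction on evaluations, if $u$ converges, then $u\,\vec w$ does not converge for nonempty $\vec w$. Now if $\rho(u)\,\vec w\Downarrow a$, then $u$ converges and $u\,\vec w\Downarrow a$. So $\vec w$ is empty and $r(u)\Downarrow a$. Thus $\rho(u)\le r(u)$ for every $u$, and Lemma 2 gives $t^\rho\le t$.

(3) The term $N^\rho$ is typed, so $(N[\vec u])^\rho=N^\rho[\vec u]$ converges by Lemma 1. Apply (2). ∎

## 5 Adequacy

### 5.1 Approximation lemma

Let $\Gamma$ be a typing context. The *$\Gamma$-guarded* terms form the least class that:

- contains the variables outside $\Gamma$;
- is closed under all term formers, with bound variables chosen outside $\Gamma$;
- contains the *call* $r(x\,\langle e_1\rangle_{A_1}\cdots\langle e_n\rangle_{A_n})$ whenever $x:\vec A\to\mathit{nt}$ is in $\Gamma$ and the $e_i$ are guarded.

Closed terms are guarded, and so is $\langle x\rangle_A$ for $x:A$ in $\Gamma$. Substituting a guarded term for a variable outside $\Gamma$ preserves guardedness. Hence so does a β-step at the head.

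We call $M$ an *$m$-approximant* of $e$ if, for every closing substitution $\sigma$:

- **(A1)** $M\sigma\Downarrow a$ implies $e\sigma\Downarrow a$;
- **(A2)** $e\sigma\Downarrow_k a$ with $k\le m$ implies $M\sigma\Downarrow_k a$.

The substitution need not respect types. These conditions imply
$$r(M)\le r(e)\le_{m+1}r(M).\tag{1}$$

**Lemma 4 (Approximation lemma).** Let $e$ be $\Gamma$-guarded, with all its free variables in $\Gamma$. For every $m$, it has an $m$-approximant that is a partial term of type $\mathit{nt}$ in context $\Gamma$.

*Proof.* We use induction on $m$, for all $\Gamma$ and $e$. No evaluation has index $0$, so $\Omega$ is a $0$-approximant.

For $m+1$, perform steps $(\lambda x.t)\,u\,\vec w\to t[u/x]\,\vec w$ on $e$ for as long as possible. These preserve guardedness and the indexed evaluations of every instance. If they continue forever, no instance converges, and we take $\Omega$. Otherwise, replace $e$ by the last term reached. Its head is not a variable, because all its free variables occur beneath $r$. Four cases remain.

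*Case $e=c(\vec e)$ with $\vec e$ guarded, where $c$ may be $r$.* Take $c(\vec M)$, where $M_i$ is an $m$-approximant of $e_i$.

*Case $e=\mathsf{if}_Q(\vec e;u_1,u_2)\,\vec w$.* Take $\mathsf{if}_Q(\vec M;N_1,N_2)$, using $m$-approximants of $\vec e$, $u_1\vec w$ and $u_2\vec w$. In these two cases, (A1) and (A2) follow from the corresponding evaluation rule.

*Case $e$ is a call $r(x\,\langle e_1\rangle\cdots\langle e_n\rangle)$.* We have $\langle e_i\rangle=\lambda\vec y_i.\,r(e_i\langle\vec y_i\rangle)$, and $e_i\langle\vec y_i\rangle$ is $(\Gamma,\vec y_i)$-guarded. Let $M_i$ be an $m$-approximant of it, and put $P_i=\lambda\vec y_i.\,r(M_i)$. This is a partial term of type $A_i$. By (1) and Lemma 2,
$$P_i\le\langle e_i\rangle\le_{m+1}P_i.$$
So $M=r(x\,\vec P)$ satisfies $M\le e\le_{m+1}M$, as required.

*Case $e$ is an abstraction, or has the form $c(\vec e)\,\vec w$ with $\vec w$ nonempty.* No instance converges, and we take $\Omega$. ∎

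**Corollary 1.** For every closed $u$, type $A$ and $m\in\mathbb N$, there is a closed partial term $P:A$ with $P\le\langle u\rangle_A\le_m P$.

*Proof.* Take $\lambda\vec y.\,r(M)$, where $M$ is an $m$-approximant of $u\langle\vec y\rangle$. ∎

### 5.2 Density lemma

**Lemma 5 (Density lemma).** Let $t_1,\dots,t_l$ be total at $\vec A\to\mathit{nt}$, and let $\vec u$ be total at $\vec A$. There are closed typed terms $\vec P$ such that $t_j\vec P$ and $t_j\vec u$ have the same value for every $j$.

*Proof.* We can replace the arguments one at a time, so suppose there is just one, $u$. By Lemma 3(3), applied to $f\langle x\rangle$, each $t_j\langle u\rangle$ converges. Choose $m$ such that $t_j\langle u\rangle\Downarrow_m a_j$ for all $j$.

Since $\langle u\rangle\le u$, we have $t_ju\Downarrow a_j$. Corollary 1 gives a partial term $P$ with $\langle u\rangle\le_m P\le P^+$. Hence $t_jP^+\Downarrow a_j$ too. ∎

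### 5.3 The adequacy theorem

**Theorem 1 (Adequacy).** Over any structure as in Section 2.1, and for any type $A=\vec A\to\mathit{nt}$:

1. $t\sim_Au$ if and only if $t$ and $u$ are total at $A$, and $t\vec P$ and $u\vec P$ have the same value for all closed typed $\vec P:\vec A$.
2. On closed typed terms of type $A$, the relations $\sim_A$ and $\approx_A$ coincide.

*Proof.* We use induction on $A$. By the induction hypothesis, the self-related terms at each $A_i$ are exactly the total ones. With Lemma 1, this gives the forward direction of (1).

For the converse, let $\vec v\sim_{\vec A}\vec w$. Both tuples are total. Lemma 5, applied to $t$ and $u$ at $\vec v$, shows that $t\vec v$ and $u\vec v$ have the same value.

Now apply Lemma 5 to the total functionals $\lambda f.f\vec v$ and $\lambda f.f\vec w$ at the argument $u$. We obtain a closed typed $M$ that agrees with $u$ on both $\vec v$ and $\vec w$. By Lemma 1, $M\vec v$ and $M\vec w$ have the same value. Therefore so do $t\vec v$ and $u\vec w$.

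For (2), if $M\sim_AN$, then $M\approx_AN$ by the induction hypothesis at $\vec A$. Conversely, every closed typed $P_i$ satisfies $P_i\sim P_i$, and hence $P_i\approx P_i$. So $M\approx_AN$ implies that $M$ and $N$ agree on typed arguments, and (1) applies. ∎

From now on we use "total" and "self-related" interchangeably.

## 6 Definability

### 6.1 Finite test lemma

Lemma 5 chooses an approximant for finitely many observations. We now look for one that serves for all of them.

The *behaviour* of a closed typed term $P:A$ is the set of closed partial terms $N:A\to\mathit{nt}$ such that $NP$ converges. A *basis* for $A$ is a set of closed typed terms of type $A$ in which every such behaviour is represented.

**Lemma 6 (Partial term lemma).**

1. Deleting occurrences of $r$ does not affect the convergence of a closed partial term of type $\mathit{nt}$.
2. Let $N(h,h')$ be a partial term of type $\mathit{nt}$ with free variables among $h,h':\mathit{nt}$. If $N(\Omega,z)$ and $N(z,\Omega)$ converge, so does $N(\Omega,\Omega)$.
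3. If $\mathbb A$ is finite-state, every type has a finite basis.

*Proof.* Treat $\Omega$ as a constant and β-normalize. If a partial term and all its free variables have type $\mathit{nt}$, its normal form is a first-order term built from operations, conditionals, variables and $\Omega$. Deleting checks from the term only deletes checks from its normal form, so (1) follows.

For (2), use induction on the normal form. By the hypotheses, it is not $h$, $h'$ or $\Omega$. For an operation, apply the induction hypothesis to the arguments. For a conditional, apply it first to the tested arguments. Since $\Omega\le z$, their values are the same under all three substitutions. So the same branch is selected each time, and the induction hypothesis applies to that branch.

For (3), let $F$ be a finite quotient respected by the tests. Interpret partial terms in the full type hierarchy over $F\cup\{\bot\}$. Here $\Omega$ denotes $\bot$, operations are strict, and conditionals are strict in their tested arguments. By induction on its normal form, a closed term of type $\mathit{nt}$ denotes the class of its value if it converges, and $\bot$ otherwise. The behaviour of $P$ therefore depends only on its denotation, which lies in a finite set. ∎

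**Lemma 7 (Finite test lemma).** Let $A=\vec A\to\mathit{nt}$, and let $\mathcal B_i$ be a finite basis for $A_i$. For a closed term $t$ without $r$, the following are equivalent:

1. $t$ is total at $A$.
2. $t\,\langle P_1\rangle^\rho\cdots\langle P_n\rangle^\rho$ converges for all $\vec P\in\mathcal B_1\times\dots\times\mathcal B_n$.
3. $t\sim_AM$ for some closed typed term $M:A$.

*Proof.* Theorem 1 gives (3)⇒(1). The terms $\langle P_i\rangle^\rho$ are typed, so Lemma 1 gives (1)⇒(2).

Assume (2). By Lemma 3(2), the finitely many terms $t\langle\vec P\rangle$ converge. Let $m$ be a common index for their evaluations. By Lemma 4, the guarded term $t\langle\vec x\rangle$ has an $m$-approximant. Write it as $M(\Omega)$, where $M(h)$ contains no $\Omega$.

By (A2), $M(\Omega)[\vec P]$ converges for every tuple from the bases. Replacing one component at a time by a term with the same behaviour, we obtain
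$$M(\Omega)[\vec P]\text{ converges for all closed typed }\vec P.\tag{2}$$

We next extend this to an arbitrary total tuple $\vec u$. By Lemma 3(3), the term $M(z)[\langle\vec u\rangle]$ converges, say with index $m'$. Corollary 1 gives partial terms $R_i(\Omega)$, with $R_i(h')$ free of $\Omega$, such that
$$R_i(\Omega)\le\langle u_i\rangle\le_{m'}R_i(\Omega).$$
Put $N(h,h')=M(h)[\vec R(h')]$. Then $N(z,\Omega)$ converges by the choice of $m'$. Also $N(\Omega,z)$ converges, by equation (2) and Lemma 6(1). So Lemma 6(2) gives $N(\Omega,\Omega)\Downarrow a$ for some $a$. Since $R_i(\Omega)\le u_i$, it follows that
$$M(\Omega)[\vec u]\Downarrow a.$$

By (A1), $t\langle\vec u\rangle\Downarrow a$, and hence $t\vec u\Downarrow a$. We also have $M(\Omega)^+[\vec u]\Downarrow a$. Thus $t$ is total and agrees with $\lambda\vec x.M(\Omega)^+$ on all total arguments. Theorem 1 gives (3). ∎

### 6.2 Counter lemma

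For structures that are not finite-state, we describe untyped terms by algorithms. A *procedure* with parameters $\vec x:\vec A$ is a Turing machine that may ask questions $Q(\vec N)$, where the $N_i$ are typed terms of type $\mathit{nt}$ in $\vec x$. Its result, if it halts, is another such term. Procedures used as subroutines may also take and return numbers, truth values and codes of terms.

On total arguments $\vec u$, a question is answered by evaluating the $N_i[\vec u]$. By Lemma 1, the answers exist and are the same for related arguments. One procedure can call another on typed terms in its own parameters, by substituting them into the questions. A procedure is *terminating* if it halts on all total arguments.

**Lemma 8 (Programming lemma).** Suppose $\mathbb A$ has a test. From a procedure one can compute a closed term $t$ without $r$ with the following property. For total $\vec u$, we have $t\vec u\Downarrow a$ exactly when the procedure halts on $\vec u$ with a result $N$ such that $N[\vec u]\Downarrow a$.

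The proof is in Appendix A.2.

**Lemma 9 (Unwinding lemma).** Every term $t$ total at $\mathit{nt}\to\dots\to\mathit{nt}$ is computed by a terminating procedure. If the running time of that procedure is bounded, then $t$ is related to a typed term.

*Proof.* Evaluate $t\,\vec x$ symbolically, representing values by operation terms in $\vec x$. An unapplied $x_i$ is its own value, and each conditional is resolved by a question. On names, this run follows the actual evaluation, so it halts with the correct result. Every total term of type $\mathit{nt}$ is related to a name, so by Theorem 1 the procedure is correct on all total arguments.

Given a time bound, unfold the procedure for that many steps along all sequences of answers. Write each question as a conditional, and put $z$ at unfinished branches. The resulting typed term agrees with $t$, and Theorem 1 applies. ∎

For the rest of Sections 6.2 and 6.3, assume that $\mathbb A$ is not finite-state. A *probe* is a test applied to operation terms in one variable. Say that $a\equiv b$ if all probes agree on $a$ and $b$. Every element has a name, so changing one argument at a time shows that $\equiv$ is a congruence respected by the tests. It therefore has infinitely many classes.

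By searching through names and probes, a procedure without parameters can list names $a_0,a_1,\dots$ of pairwise inequivalent elements. Fix such a list, and a probe $\pi$ that separates $a_0$ from $a_1$.

**Lemma 10 (Counter lemma).** There are a terminating procedure $\nu$, with one parameter of type $\mathit{nt}\to\mathit{nt}$, and closed typed terms $b_n$ such that $\nu(b_n)=n$ for all $n\in\mathbb N$. A procedure can compute $b_n$ from $n$.

*Proof.* It suffices to find a terminating number-valued procedure $\nu_0$ that is unbounded on typed terms. A search then produces typed terms $b_0,b_1,\dots$ on which $\nu_0$ strictly increases. We let $\nu(f)$ be the least $n$ with $\nu_0(f)\le\nu_0(b_n)$.

*Case 1: some terminating procedure with one parameter of type $\mathit{nt}$ has unbounded running time.* Let $\nu_0(f)$ be its running time on $f\,z$. This is unbounded on the terms $\lambda x.a$, where $a$ is a name.

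*Case 2: there is no such procedure.* Enumerate the closed typed terms of type $\mathit{nt}\to\mathit{nt}$ as $f_0,f_1,\dots$, and put
$$\nu_0(f)=\text{the least }n\text{ such that }\pi(f\,a_n)\text{ and }\pi(f_n\,a_n)\text{ have the same answer}.$$
By Lemma 9, every total $f$ is related to some $f_n$. So this search terminates.

Given $n$, finitely many probes separate $a_0,\dots,a_n$. They give a typed decision tree $g$, with leaves $a_0$ and $a_1$, such that $\pi(g\,a_i)$ differs from $\pi(f_i\,a_i)$ for every $i\le n$. Then $\nu_0(g)>n$. ∎

### 6.3 Representation lemma

Call a relation $X\subseteq\mathbb N^k$ *representable* if there are types $\vec A$ and a terminating truth-valued procedure $R$ such that
$$X(\vec n)\iff\text{for all total }\vec u:\vec A\text{ there is }j\in\mathbb N\text{ with }R(\vec n,\vec u,j).$$
The next proof adapts Kreisel's use of density to represent quantifiers [Kre59].

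**Lemma 11 (Representation lemma).** Every arithmetical relation is representable.

*Proof.* Decidable relations are representable. A universal quantifier over a number $n$ is represented by adding a parameter $f$ and using $\nu(f)$ for $n$. It remains to prove closure under complement.

Let $R$ represent $X$, and enumerate the closed typed tuples of types $\vec A$ as $\vec P_0,\vec P_1,\dots$. For a parameter $F:\vec A\to\mathit{nt}\to\mathit{nt}$, let $S(\vec n,F,\vec u)$ be the terminating procedure that decides whether
$$\neg R(\vec n,\vec u,j)\text{ for all }j\le\nu(F\vec u).$$
We claim that
$$\neg X(\vec n)\iff\text{for all total }F\text{ there is }i\text{ with }S(\vec n,F,\vec P_i).$$

Suppose $X(\vec n)$ fails. Choose total $\vec u$ for which $R(\vec n,\vec u,j)$ fails for every $j$. For any total $F$, the statement $S(\vec n,F,\vec u)$ holds. By Lemma 8, the predicate $S(\vec n,F,-)$ is computed by a total term, with $a_0$ and $a_1$ as truth values. By Lemma 5 it therefore holds at some $\vec P_i$.

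Suppose $X(\vec n)$ holds. Consider the procedure that, on arguments $\vec u,y$, finds the least $j$ with $R(\vec n,\vec u,j)$ and returns $b_j\,y$. Lemma 8 turns it into a total term $F$. For this $j$ we have $F\vec u\sim b_j$, and so $\nu(F\vec u)=j$. Hence $S(\vec n,F,\vec P_i)$ fails for every $i$. ∎

### 6.4 The definability theorem

**Theorem 2 (Definability).** Let $\mathbb A$ be a structure as in Section 2.1.

**(a)** If $\mathbb A$ is finite-state, then at every type:

1. every self-related term is related to a closed typed term;
2. there is a finite set of closed typed argument tuples such that a closed term is self-related exactly when it converges on each of them;
3. the set of self-related terms is recursively enumerable.

**(b)** If $\mathbb A$ is not finite-state, then statements 1 and 2 fail at the type $(\mathit{nt}\to\mathit{nt})\to\mathit{nt}$. Moreover, every arithmetical set is many-one reducible to the set of self-related terms at some type.

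*Proof.* (a) Statements 1 and 2 follow from Lemmas 6(3) and 7. A term converges over $\mathbb A$ exactly when it converges over a finite quotient respected by the tests. So convergence is recursively enumerable, and statement 3 follows from statement 2.

(b) Enumerate the closed typed terms of type $(\mathit{nt}\to\mathit{nt})\to\mathit{nt}$ as $G_0,G_1,\dots$. Consider the procedure that, on $f$, computes $n=\nu(f)$ and asks $\pi(G_nf)$. It then returns whichever of $a_0,a_1$ gives the opposite answer to $\pi$. By Lemma 8 it is computed by a total term. That term differs from $G_n$ at $b_n$ for every $n$, so statement 1 fails.

Given finitely many typed arguments, choose a number $n$ that $\nu$ takes on none of them. The procedure that loops when $\nu(f)=n$, and otherwise returns $z$, halts on all of them. It does not halt on $b_n$. So statement 2 fails, again by Lemma 8.

Finally, let $X$ be arithmetical, and represent it by $R$ and $\vec A$ using Lemma 11. From $n$, compute a term for the procedure that searches for $j$ with $R(n,\vec x,j)$ and then returns $z$. This term is total at $\vec A\to\mathit{nt}$ exactly when $n\in X$. ∎

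## 7 Applications

We return to $\mathit{logeq}$, and take $\mathbb A=\mathbb N_s$. Object types are the terms built from $\mathit{nt}$ and $\mathit{arr}$.

### 7.1 Adequacy of the encoding

The predicate $\mathit{step}$ of [Gue26] contracts one β-redex, which may lie under $s$ or on either side of $\mathit{app}$. Fixed-point clauses alone need not determine its reflexive-transitive closure on divergent terms. We obtain the intended meaning by counting steps:

$$
\begin{aligned}
\mathit{stepsn}\ z\ T\ T&\triangleq\top\\
\mathit{stepsn}\ (s\ K)\ S\ T&\triangleq\exists y.\ \mathit{step}\ S\ y\wedge\mathit{stepsn}\ K\ y\ T\\
\mathit{steps}\ S\ T&\triangleq\exists k.\ \mathit{stepsn}\ k\ S\ T.
\end{aligned}
$$

Let $T$ be a ground term of the type $\mathrm{tm}$ of object terms, in long normal form. Define $T^\circ$ by replacing each maximal subterm headed by a nominal constant with the stuck term $z\,z$, and reading $\mathit{app}$ and $\mathit{lam}$ as application and abstraction.

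**Lemma 12 (Interpretation lemma).** With these clauses, $\vdash\mathit{logeq}\ A\ S\ T$ is derivable in the ground logic $\mathrm{LD}^{\mu\nabla}_\infty$ if and only if $S^\circ\sim_AT^\circ$.

*Proof.* The dependency relation between ground atoms is well founded, because $\mathit{nat}$, $\mathit{step}$, $\mathit{stepsn}$ and $\mathit{logeq}$ each recurse on their first argument. The clauses therefore determine a truth value for each ground atom.

By induction on this relation, with a subordinate induction on clause bodies, $\vdash F$ is derivable for true $F$, and $F\vdash\bot$ for false $F$. The atomic cases use the two definition rules, and the quantifier cases use the infinitary rules. The ground logic is consistent for weakly stratified definitions [Gue26, §7.1]. So an atom is derivable exactly when it is true.

The map $T\mapsto T^\circ$ is onto the closed terms without $r$, and it commutes with substitution for variables bound by $\mathit{lam}$. It preserves and reflects numerals and reduction steps outside abstractions, since the replaced subterms and $z\,z$ are inert.

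An evaluation gives a sequence of such steps ending in a numeral. Conversely, such a sequence gives an evaluation, because β-conversion preserves evaluation. This proves the claim at $\mathit{nt}$. The arrow case follows by induction, using surjectivity. ∎

Theorems 1 and 2 now give the following.

**Corollary 2 (Adequacy and definability for $\mathit{logeq}$).** With $\mathit{steps}$ defined as above, in $\mathrm{LD}^{\mu\nabla}_\infty$:

1. For closed simply typed $M,N:A$, the sequent $\vdash\mathit{logeq}\ A\ M\ N$ is derivable exactly when $M\approx_AN$.
2. If $\vdash\mathit{logeq}\ A\ T\ T$ is derivable for a ground term $T$, then $\vdash\mathit{logeq}\ A\ T\ M$ is derivable for some closed simply typed $M:A$ without nominal constants.

Thus the classes of $\mathit{logeq}\ A$ correspond bijectively to the closed simply typed terms of type $A$ modulo typed logical equivalence.

### 7.2 Complexity

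We use the following theorem of Padovani [Pad96]. Consider the simply typed λ-calculus with one base type and two constants of that type. Call two closed terms equivalent if every closed context of base type gives them the same normal form. From a type, one can compute a finite set of closed terms meeting every equivalence class at that type.

**Corollary 3 (Complexity of $\mathit{logeq}$).** Over $\mathbb N_s$, the finite set in Theorem 2(a) can be computed from the type. With $\mathit{steps}$ as above, the relation $\mathit{logeq}\ A\ T\ T$ is recursively enumerable in $(A,T)$. The relation $\mathit{logeq}\ A\ S\ T$ is the intersection of a recursively enumerable relation and a co-recursively enumerable one.

*Proof.* By Lemma 7, the first claim follows if we can compute bases. For a partial term $N$, let $|N|$ be obtained by deleting $s$ and $r$ and writing a constant $h$ for $\Omega$. A closed $N:\mathit{nt}$ converges exactly when $|N|$ normalizes to $z$.

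Take Padovani's representatives at type $A$ for the constants $z,h$, and replace $h$ by $z$ in each. To see that this is a basis, let $P:A$ be closed and typed, and let $R$ represent $|P|$. Let $N:A\to\mathit{nt}$ be a closed partial term, and let $h'$ be a fresh constant.

The normal form of $|N|[h'/h]\,R$ is not $h$. If it were, $|N|[z/h]\,R$ would normalize to $h$, whereas $|N|[z/h]\,|P|$ does not contain $h$. It follows that $|N|\,(R[z/h])$, $|N|\,R$ and $|N|\,|P|$ have the same normal form. So $R[z/h]$ has the behaviour of $P$.

The second claim follows from the first and Lemma 12. For the third, Theorem 1 says that two self-related terms are related exactly when no typed tuple makes them converge to different numerals. ∎

Unfolding $\mathit{logeq}$ produces more quantifier alternations as the order of the type grows. Corollary 3 shows that its complexity is nevertheless bounded. By Theorem 2(b), no arithmetical bound survives the addition of a predecessor and a zero test.

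## 8 Related and future work

The work on weak stratification cited above [Tiu12, GN25, Gue26] establishes consistency and ground cut elimination. We know of no earlier study of the relation defined by $\mathit{logeq}$, and of no earlier form of the criterion in Theorem 2.

Hindley's completeness theorem [Hin83] derives typability up to conversion from semantic typing under all interpretations. We fix one interpretation on closed terms, and there that conclusion is false (Section 3.1). Abramsky and Lenisa [AL01] obtain a fully complete model of partial equivalence relations for the calculus with ground constants, using a specially chosen algebra of involutions. In Theorem 2, the realizers are arbitrary untyped terms.

The closest precedent for Theorem 2(a) is Plotkin's theorem that adding recursion to the simply typed calculus yields no new total numerical functions [Plo22]. The use of finite models to control recursion is found there and in Statman's work [Sta04]. Our result covers untyped terms and all simple types, and identifies exactly the structures for which the conclusion holds. At first order, it is related to the unwind property of program schemes [Kfo83]. Section 3.3 shows that first-order unwinding is strictly weaker than our criterion.

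Theorem 1 has classical counterparts for continuous and effective functionals over the natural numbers, namely density [Kre59] and the extensionality of total elements [LM84]. Our wrappers and indexed approximants follow the ideas of [FF02, DPP16]. In those settings, checks belong to the language or are inserted by a compiler. Here we compare unwrapped terms, in a language that may have no checks at all.

Several questions remain. We compute the finite test sets from the type only for $\mathbb N_s$, and we do not know whether this is possible for every finite-state structure. Our evaluation is call-by-name, and the call-by-value case needs a separate argument. Finally, Corollary 2 concerns the ground logic. It does not say which instances of $\mathit{logeq}$ are derivable in $\mathrm{LD}^{\mu\nabla}$ itself.

## A Proofs of lemmas

### A.1 The congruence lemma

We use Howe's method [How96]. Let $\sqsubseteq$ be $\le$ or $\le_m$. It is a preorder closed under substitution. Call an index *admissible* if it is $\infty$ in the first case, or at most $m$ in the second. If the conclusion of an evaluation rule has an admissible index, so do its premises.

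Let $H$ be the least relation such that:

- $x\,H\,u$ whenever $x\sqsubseteq u$;
- $\varphi(\vec t)\,H\,u$ whenever $\varphi$ is a term former, $\vec t\,H\,\vec v$ and $\varphi(\vec v)\sqsubseteq u$.

By induction, $H$ is reflexive, is preserved by term formers, and is closed under composition with $\sqsubseteq$ on the right. So it contains $\sqsubseteq$. A further induction shows that $t\,H\,t'$ and $u\,H\,u'$ imply $t[u/x]\,H\,t'[u'/x]$.

It remains to show that $H$ is contained in $\sqsubseteq$. For this it suffices to prove, for closed terms and admissible $k$, that
$$t\,H\,t',\quad\vec w\,H\,\vec w',\quad t\,\vec w\Downarrow_ka\qquad\text{imply}\qquad t'\,\vec w'\Downarrow_ka.$$
We use induction on the evaluation, with a subordinate induction on $t$. Write $t=\varphi(\vec t)$, with $\vec t\,H\,\vec v$ and $\varphi(\vec v)\sqsubseteq t'$. Substituting $z$ for any free variables, we may assume that $\varphi(\vec v)$ is closed. It is then enough to show $\varphi(\vec v)\,\vec w'\Downarrow_ka$.

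*Application.* Move the argument into $\vec w$ and use the subordinate hypothesis.

*Abstraction.* The last rule is the β-rule. Apply the main hypothesis to its premise, using the substitution property of $H$.

*Operation or conditional.* Apply the main hypothesis to the premises. The evaluated arguments keep their values, so a conditional selects the same branch. ∎

### A.2 The programming lemma

By inserting dummy questions, assume that every nonhalting step asks a question. Code configurations and terms by Church numerals.

Kleene's enumerator [Bar84, §8.1] recovers a closed pure λ-term from its code, up to β-conversion. Abstract the finitely many operations and conditionals as variables, apply the enumerator, and then supply those symbols as λ-abstractions. This gives a closed term $E$ with $E\,\ulcorner N\urcorner=_\beta\lambda\vec x.N$ for every typed term $N$ in $\vec x$.

Computable functions are λ-definable, so the fixed-point theorem gives a closed term $L$ such that

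$$
L\,\ulcorner\kappa\urcorner\,\vec x=_\beta
\begin{cases}
N&\text{if configuration }\kappa\text{ halts with result }N,\\
\mathsf{if}_Q(\vec N;\ L\ulcorner\kappa_1\urcorner\vec x,\ L\ulcorner\kappa_2\urcorner\vec x)&\text{if }\kappa\text{ asks }Q(\vec N).
\end{cases}
$$

Here $\kappa_1$ and $\kappa_2$ are the configurations that follow a positive and a negative answer. Let $t=L\ulcorner\kappa_0\urcorner$, where $\kappa_0$ is the initial configuration. This construction is effective.

Recall that β-conversion preserves evaluations and their indices. If the procedure halts on $\vec u$ with result $N$ and $N[\vec u]\Downarrow a$, then $t\vec u\Downarrow a$ by induction on the run. Conversely, if $L\ulcorner\kappa\urcorner\vec u\Downarrow_ka$ with $k$ finite, induction on $k$ shows that the run from $\kappa$ halts with a result of value $a$. ∎
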